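# Optimal Privacy-Accuracy Trade-offs in High-Dimensional Sparse Regression under Arbitrary Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that any mechanism can reach in sparse linear regression when its on-average KL divergence is at most a small number $\varepsilon$. The design is Gaussian, $n/p\to\alpha$, a fraction $\rho\neq\alpha$ of the coefficients is nonzero, and the noise variance is $\sigma^2$.

As $\varepsilon\to0$, uniformly in the noise level, the optimal mean squared error is asymptotic to $\Phi\big((\alpha-\rho)_+^2\varepsilon/\sigma^2\big)$. Here $\Phi(J)$ is the least distortion of a scalar random quantizer whose Fisher information, charged only on nonzero coefficients, is at most $J$. For $\alpha<\rho$, no mechanism asymptotically beats a constant output. For $\alpha>\rho$ and $\varepsilon\gg\sigma^2$, the optimal error is asymptotic to $\sigma^2k^2/((n-k)^2\varepsilon)$, where $k=\rho p$.

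Above the Donoho–Tanner threshold, the optimum is attained by a bagged two-stage LASSO followed by coordinatewise randomization. Gaussian output perturbation of any estimator loses a factor $1/\rho$ at high accuracy. The lower bound also applies to differentially private mechanisms.

## 1 Introduction

A fitted coefficient vector carries information about each record used to fit it. Differential privacy (DP) limits this information for every pair of neighboring datasets (Dwork et al., 2006). The on-average KL divergence (OnAveKL) of Wang, Lei and Fienberg (2016) limits it for datasets drawn from the model. It measures how well an adversary who knows all the other records can test for the remaining one.

Sakata and Tanzawa (2026) brought this criterion to sparse regression with $n/p\to\alpha$. Using message passing and the replica method, they evaluated a component-wise version of it for the LASSO under output and objective perturbation. They found that sparsity improves the trade-off with accuracy, and they proposed the study of other mechanisms as future work.

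Curves for particular algorithms leave open how much leakage the problem itself forces. To answer that, one must optimize over every estimator and every way of randomizing it, including noise whose shape depends on the data. We carry out this optimization in the strong-privacy limit $\varepsilon\to0$. The answer is a scalar variational problem, and the sample size enters it only through the number $n-k$ of residual degrees of freedom.

### 1.1 Related Works

**Particular mechanisms in the proportional regime.** Dwork, Tankala and Zhang (2024) obtain exact errors for output perturbation, objective perturbation and noisy gradient descent in robust linear and logistic regression. Sakata and Tanzawa (2026) and Tanzawa and Sakata (2026) treat the LASSO under typical-case privacy. These works do not optimize over all mechanisms.

**Limits for all mechanisms.** Fingerprinting (Bun, Ullman and Vadhan, 2014) and the score attack (Cai, Wang and Zhang, 2021, 2023) give a privacy cost proportional to $p^2/n^2$ in dense regression. The closest result is that of Bombari et al. (2025), who prove matching rates under zero-concentrated DP, up to constant factors, for small $p/n$. Chen et al. (2026) study the computational side of private Bayesian regression. To our knowledge, no earlier result gives the optimal error at fixed $n/p$ and $k/p$, or shows the $(n-k)^{-2}$ dependence.

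**Compressed sensing.** Without privacy, Wu and Verdú (2012) identified $\alpha=\rho$ as the threshold for stable recovery. Above it, least squares on the true support has error $\sigma^2\rho/(\alpha-\rho)$. The privacy cost found here diverges at the same threshold with twice the exponent.

**Stability and Fisher information.** We borrow several tools. Integration by parts against the prior comes from the score attack. KL stability bounds mutual information (Feldman and Steinke, 2018), which in turn limits the correlation between output and data (Russo and Zou, 2016; Xu and Raginsky, 2017). Bagging stabilizes arbitrary estimators (Soloff, Barber and Willett, 2024). Our second LASSO stage is a step of the multi-stage relaxation of Zhang (2010). Fisher information as a privacy cost, and squared-cosine noise, appear in Farokhi and Sandberg (2019).

### 1.2 Our contribution

- **Exact trade-off over all mechanisms:** We identify the optimal error up to a factor $1+o(1)$ and locate a phase transition at $\alpha=\rho$ (Theorem 3.1). The proof uses no replica assumption.

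- **A stronger lower bound:** An attack based on leave-one-out influence replaces the factor $n^2$ of the score attack by $(n-k)^2$. The bound extends to worst-case DP (Corollary 3.2).

- **An optimal mechanism:** We attain the bound for every $\alpha>\rho$. Above the Donoho–Tanner threshold, only convex programs are needed (Theorem 4.1).

- **The price of additive noise:** Gaussian output perturbation is suboptimal by factors that diverge as $\rho\to0$, whichever statistic is perturbed (Theorem 5.1).

## 2 Problem setting

### 2.1 Assumptions on the data

Throughout, $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$.

**Setting D (Data model).** The coefficients, predictors and noise are independent.

1. **Coefficients.** The $\beta_i$ are i.i.d. with law $P_\beta=(1-\rho)\delta_0+\rho f(b)\,db$, where $0<\rho\le1$. The density $f$ is positive and $C^1$. It has a finite fourth moment and finite Fisher information $I_f=\int s^2f$, where $s=f'/f$.
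2. **Predictors.** The rows $x_1,\dots,x_n$ of $X$ are i.i.d. $\mathcal N(0,I_p/p)$.
3. **Responses.** $y_\mu=x_\mu^\top\beta+\sigma w_\mu$, with $w_\mu$ i.i.d. $\mathcal N(0,1)$ and $\sigma>0$.

Gaussian $f$ gives the model of Sakata and Tanzawa. We write $S$ for the support of $\beta$, $k=|S|$, and $\mathcal D=\{(x_\mu,y_\mu)\}_{\mu\le n}$. The dataset $\mathcal D^\mu$ is obtained by redrawing record $\mu$ with the same $\beta$.

### 2.2 Evaluation Criteria: Accuracy and Privacy

A *mechanism* $M$ is any Markov kernel from datasets to $\mathbb R^p$. It may depend on all the model parameters, and its output is denoted by $Z$.

**(1) Accuracy.** The risk is $R(M)=p^{-1}\mathbb E\|Z-\beta\|^2$. The generalization error is $\sigma^2+R(M)$.

**(2) Privacy.** The leakage is
$$
\mathrm{OnAveKL}(M)=\frac1n\sum_{\mu=1}^n\mathbb E\,\mathrm{KL}\big(M(\mathcal D)\,\|\,M(\mathcal D^\mu)\big).
$$
The component-wise version, cwOnAveKL, uses the sum of the divergences between the $p$ coordinate marginals instead. All expectations include $\beta$.

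The optimal trade-off is
$$
R^*(\varepsilon)=\inf\{R(M):\mathrm{OnAveKL}(M)\le\varepsilon\}.
$$

### 2.3 The scalar problem

A *quantizer* $q$ consists of finitely many levels $z_l\in\mathbb R$ and locally absolutely continuous functions $q_l\ge0$ with $\sum_lq_l=1$. On input $b$ it returns $z_l$ with probability $q_l(b)$. With $0/0=0$, define
$$
\mathrm{Dist}(q)=\int\sum_lq_l(b)(z_l-b)^2\,P_\beta(db),\qquad
\mathrm{Cost}(q)=\rho\int\sum_l\frac{q_l'(b)^2}{q_l(b)}\,f(b)\,db,
$$
$$
\Phi(J)=\inf\{\mathrm{Dist}(q):\mathrm{Cost}(q)\le J\}.
$$
Zero coefficients contribute to the distortion but not to the cost. They are tied to the small nonzero coefficients by the continuity of $q$. For fixed levels, this is a convex problem.

**Proposition 2.1.** *The function $\Phi$ is continuous on $[0,\infty)$, with $\Phi(0)=\mathrm{Var}(P_\beta)$ and $J\Phi(J)\to\rho^2$ as $J\to\infty$. For $J>0$,*
$$
\frac{\rho^2}{\rho I_f+J}\le\Phi(J)\le\frac{\pi^2\rho^2}{4J}.\tag{1}
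$$
*If $P_\beta=\mathcal N(0,1)$, then $\Phi(J)=1/(1+J)$.*

## 3 Asymptotic Evaluation of the Optimal Trade-off

### 3.1 Reduction to the scalar problem

**Theorem 3.1 (Optimal trade-off).** *Assume Setting D with $\alpha\ne\rho$. Let $0<\varepsilon=\varepsilon_p\to0$, and let $\sigma=\sigma_p\ge\exp(-p^{1/4})$ be otherwise arbitrary. Then*
$$
R^*(\varepsilon)=(1+o(1))\,\Phi(J_p),\qquad J_p=\frac{(\alpha-\rho)_+^2\,\varepsilon}{\sigma^2}.\tag{2}
$$

All proofs are in the Supplementary Material. By a diagonal argument, (2) also holds when $p\to\infty$ is taken first:
$$
\lim_{\varepsilon\to0}\ \sup_{\sigma>0}\ \limsup_{p\to\infty}\left|\frac{R^*(\varepsilon)}{\Phi\big((\alpha-\rho)_+^2\varepsilon/\sigma^2\big)}-1\right|=0.
$$

There are three regimes.

- If $\alpha<\rho$ or $\varepsilon\ll\sigma^2$, the optimal risk tends to that of a constant output. For $\alpha<\rho$, reducing the noise does not help.
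- If $\alpha>\rho$ and $\varepsilon\asymp\sigma^2$, the optimal risk follows the curve $\Phi$.
- If $\alpha>\rho$ and $\varepsilon\gg\sigma^2$, the shape of $f$ drops out:
$$
R^*(\varepsilon)=(1+o(1))\,\frac{\sigma^2}{\varepsilon}\Big(\frac{\rho}{\alpha-\rho}\Big)^2.\tag{3}
$$

Formula (3) is also the answer for dense regression on $\rho p$ given predictors. In this regime, an unknown support therefore costs no privacy to leading order. By (1), no factor $\log(1/\rho)$ appears anywhere on the curve.

### 3.2 Other privacy measures

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1.*

*(a) Formula (2) remains true with cwOnAveKL in place of OnAveKL.*

*(b) Every $\varepsilon$-zero-concentrated DP mechanism has risk at least $(1-o(1))\Phi(J_p)$.*

*(c) The same bound holds for $(\varepsilon_0,\delta)$-DP mechanisms with $\varepsilon=\varepsilon_0^2/2$, provided that $\sigma\ge p^{-C}$ for a constant $C>0$ and $\delta=o(\varepsilon_0^2/(p\log p))$.*

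In (b) and (c), neighboring datasets differ by the replacement of one record.

## 4 An Optimal Mechanism and a Matching Attack

### 4.1 The mechanism

Fix $\alpha'\in(\rho,\alpha)$ and put $n'=\lfloor\alpha'p\rfloor$. Steps 1 and 2 define an estimator $\widehat b$ from $n'$ records $(X,y)$. Minimizers are chosen measurably.

1. **First stage.** Let $b^{(1)}$ minimize $\|b\|_1$, or alternatively $\|b\|_0$, subject to $\|y-Xb\|\le2\sigma\sqrt{n'}$. Set $b^{(1)}=0$ if this is infeasible. Let $\widehat S=\{i:|b^{(1)}_i|>\sqrt\sigma\}$.

2. **Second stage.** With $\eta_p=\sqrt\sigma+p^{-1/3}$ and $\lambda=\sigma\eta_p^{-1/4}$, let $b^{(2)}$ minimize
$$\tfrac12\|y-Xb\|^2+\lambda\sum_{i\notin\widehat S}|b_i|.$$
Let $\widehat b$ be its projection onto the centered ball of radius $p/\sigma$.

3. **Bagging.** Draw independent uniform subsets $U_1,\dots,U_p$ of $n'$ of the $n$ records. Set $F=p^{-1}\sum_j\widehat b(\mathcal D_{U_j})$.

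4. **Randomization.** If $J_p$ is bounded, pass each $F_i$ independently through a smooth, nearly optimal quantizer. If $J_p\to\infty$, add independent $\mathcal N(0,\tau^2)$ noise to each $F_i$, and set to zero the results of magnitude at most $K\tau$.

The Donoho–Tanner threshold is
$$
\psi(\rho)=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\},\qquad g\sim\mathcal N(0,1).
$$

**Theorem 4.1 (Attainment).** *Under the hypotheses of Theorem 3.1, let $\alpha>\rho$ and $J_p\to J\in(0,\infty]$. For every $\eta>0$, one can choose $\alpha'$ and the parameters of Step 4 so that, for large $p$,*
$$\mathrm{OnAveKL}\le\varepsilon\quad\text{and}\quad R\le(1+\eta)\Phi(J_p).$$
*This holds with the $\ell_0$ first stage. It also holds with the $\ell_1$ first stage if $\alpha>\psi(\rho)$.*

For example, $\psi(0.1)\approx0.33$. The convex version therefore covers $\alpha=0.5$, $\rho=0.1$, the values used in most experiments of Sakata and Tanzawa.

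### 4.2 The attack

The score attack correlates the output with the score $x_\mu w_\mu/\sigma$ of a candidate record. When $k/n$ does not vanish, the other records make a stronger test possible. We fit least squares on $S$ without record $\mu$, and we correlate a function of the output with the change that this record would cause in the fit.

This change is anisotropic, so a mechanism might try to align its noise with the design. The proof shows that such alignment would reveal order $n$ nats about the data, while the privacy constraint allows only $n\varepsilon$. This is why a coordinatewise randomizer is optimal for small $\varepsilon$.

## 5 Comparison with Output Perturbation

Let $Y=T(\mathcal D)+\tau g$, where $T$ is any statistic, $\tau>0$, and $g$ is an independent standard Gaussian vector. Suppose that the release of $Y$ has OnAveKL at most $\varepsilon$.

**Theorem 5.1 (Cost of Gaussian noise).**

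*(a) Under the hypotheses of Theorem 3.1, let $J_p\to\infty$ and $Z=Y$. Then $R\ge(1-o(1))R^*(\varepsilon)/\rho$.*

*(b) There are absolute constants $c,\rho_0>0$ with the following property. Let $f$ be standard Gaussian, $\rho\le\rho_0$ and $n=\alpha p$, and let $Y$ have any dimension. If some estimator computed from $Y$ has risk at most $\rho/2$, then*
$$
\varepsilon\ge\frac{c\,\sigma^2\rho\log(1/\rho)}{\alpha(\alpha+\sigma^2)}.
$$

By (1) and (2), for $\alpha>\rho$ and small $\sigma$, the budget $5\sigma^2\rho/(\alpha-\rho)^2$ is enough for risk $\rho/2$. Thus thresholding repairs Gaussian noise at high accuracy, as in Step 4. At moderate accuracy and small $\rho$, no decoder can repair it.

**Remark 5.2.** For output perturbation with noise variance $\tau^2$, Sakata and Tanzawa derive $\mathrm{cwOnAveKL}=E_0\widehat\rho_0/(\alpha^2\tau^2)$. Here $E_0$ and $\widehat\rho_0$ are the generalization error and active fraction before perturbation. In the least-squares limit with $\rho=1<\alpha$, this equals $\sigma^2/(\alpha(\alpha-1)\tau^2)$. For $\sigma\ll\tau\ll1$ the risk is asymptotic to $\tau^2$, so (3) forces a leakage of at least $(1-o(1))\sigma^2/((\alpha-1)^2\tau^2)$. Their approximation therefore underestimates the leakage in this case.

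## 6 Conclusion

Under strong on-average privacy, the optimal trade-off in proportional sparse regression is the scalar curve $\Phi$, evaluated at $(\alpha-\rho)_+^2\varepsilon/\sigma^2$. Sparsity helps in two ways. Zero coefficients consume no budget, and they leave more residual degrees of freedom to stabilize the fit.

The theorem concerns $\varepsilon\to0$, where nontrivial accuracy requires $\sigma^2=O(\varepsilon)$. We have not determined the exact curve at a fixed positive $\varepsilon$, or the behavior at $\alpha=\rho$. For worst-case DP we prove only the lower bound. For $\rho<\alpha\le\psi(\rho)$, our mechanism is not computationally efficient.

## SUPPLEMENTARY MATERIAL

Constants $c,C$ may depend on $\alpha,\alpha',\rho$ and $f$. Sections S.2 and S.3 prove the following statement along any subsequence on which $J_p\to J\in[0,\infty]$:
$$
R^*(\varepsilon)\to\Phi(J)\ \text{ if }J<\infty,\qquad J_pR^*(\varepsilon)\to\rho^2\ \text{ if }J=\infty.\tag{$\star$}
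$$

## S.1 Gaussian matrices and least squares

Let $W$ be an $m\times d$ matrix of independent standard normal entries. The Gaussian width of a set $\mathcal K$ is $\mathrm w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}g^\top x$. We use three known facts.

- **(F1)** If $m-d\ge4$ and $t\ge1$, then $s_{\min}(W)\le(m-d+1)/(et\sqrt m)$ with probability at most $t^{-(m-d+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).
- **(F2)** If $\mathcal K$ is a set of unit vectors and $t>0$, then $\inf_{\mathcal K}\|Wx\|\ge\sqrt{m-1}-\mathrm w(\mathcal K)-t$ with probability at least $1-e^{-t^2/2}$ (Gordon, 1988).
- **(F3)** The unit descent directions of $\|\cdot\|_1$ at a vector of $\mathbb R^p$ with $k$ nonzero entries have squared width at most $p\,\psi(k/p)$ (Amelunxen et al., 2014).

Let $\mathcal T=\{|k-\rho p|\le p^{2/3}\}$. Hoeffding's inequality gives $\mathbb P(\mathcal T^c)\le2e^{-2p^{1/3}}$.

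Suppose $\alpha>\rho$, and work on $\mathcal T$. Let $A=X_S$ have rows $a_\mu$, and put
$$
G=A^\top A,\qquad u=G^{-1}A^\top w,\qquad\widehat r=w-Au.
$$
Least squares on $S$ returns $\beta_S+\sigma u$, and $A^\top\widehat r=0$. Let $G_\mu,u_\mu$ be computed without record $\mu$, and set
$$r_\mu=w_\mu-a_\mu^\top u_\mu,\qquad h_\mu=a_\mu^\top G_\mu^{-1}a_\mu.$$
The Sherman–Morrison formula gives
$$
G_\mu^{-1}a_\mu=(1+h_\mu)G^{-1}a_\mu,\qquad r_\mu=(1+h_\mu)\widehat r_\mu,\qquad u-u_\mu=G^{-1}a_\mu r_\mu.\tag{4}
$$

By (F1), $\|G^{-1}\|$ and $\|G_\mu^{-1}\|$ have bounded moments of every fixed order. They are also below a constant with probability tending to one. The Marchenko–Pastur law and concentration of Gaussian quadratic forms then give
$$
\frac{\|u\|^2}p\to V,\qquad h_\mu\to V,\qquad\frac{\operatorname{tr}G^{-2}}k\to\omega,\qquad a_\mu^\top G_\mu^{-2}a_\mu\to\rho\omega,\tag{5}
$$
where
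$$
V=\frac\rho{\alpha-\rho},\qquad\omega=\frac\alpha{(\alpha-\rho)^3},\qquad\frac{1+V}\omega=(\alpha-\rho)^2.\tag{6}
$$
These limits hold in every finite moment given $S$, uniformly on $\mathcal T$. The first and third also hold for $u_\mu$ and $G_\mu$.

## S.2 Lower bound

In this section $M$ is any mechanism with $\mathrm{OnAveKL}(M)\le\varepsilon\to0$.

### S.2.1 Consequences of small leakage

Let $P$ be the law of $(\beta,\mathcal D,Z)$. Let $Q_\mu$ be the law of the same triple when $Z$ is drawn from $M(\mathcal D^\mu)$. Under $Q_\mu$, record $\mu$ is independent of $Z$ and the other records, given $\beta$. The two laws agree once record $\mu$ is deleted.

**Lemma S.1.** *We have $I(Z;\mathcal D\mid\beta)\le n\varepsilon$. For integrable statistics $\mathcal A_\mu$ and $t>0$,*
$$
\Big|\frac1n\sum_\mu(\mathbb E_P-\mathbb E_{Q_\mu})\mathcal A_\mu\Big|\le\frac\varepsilon t+\frac t{4n}\sum_\mu\mathbb E_{Q_\mu}\big[\mathcal A_\mu^2e^{t|\mathcal A_\mu|}\big].\tag{7}
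$$

*Proof.* Fix $\beta$ and the other records. Let $M_d$ be the output law when record $\mu$ equals $d$, and let $\bar M=\mathbb E_dM_d$. For independent $d,d'$,
$$
\mathbb E\,\mathrm{KL}(M_d\|M_{d'})=\mathbb E\,\mathrm{KL}(M_d\|\bar M)+\mathbb E\,\mathrm{KL}(\bar M\|M_{d'}).
$$
Hence $\sum_\mu[\mathrm{KL}(P\|Q_\mu)+\mathrm{KL}(Q_\mu\|P)]\le n\varepsilon$. The term $\mathrm{KL}(P\|Q_\mu)$ is the information between $Z$ and record $\mu$, given $\beta$ and all the other records. By independence of the records, it dominates the information given $\beta$ and only the preceding records. The chain rule proves the first claim.

For real $x$ and $\ell$,
$$(e^\ell-1)(x-\ell)\le x^2e^{|x|}/4.$$
Indeed, the left side is positive only for $\ell$ between $0$ and $x$, where it is at most $e^{|x|}|\ell|\,|x-\ell|$. Take $e^\ell=dP/dQ_\mu$ and $x=\pm t\mathcal A_\mu$. Integrating under $Q_\mu$ and averaging over $\mu$ gives (7). ∎

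Call a vector $a\in\mathbb R^k$, or a symmetric $k\times k$ matrix $\Gamma$, *invariant* if it is a function of $(X_S,w)$, vanishes off $\mathcal T$, and has a law given $S$ that is invariant under orthogonal changes of basis. Write $\gamma=\operatorname{tr}\Gamma/k$, with $\gamma=0$ off $\mathcal T$.

**Lemma S.2 (No alignment with the design).** *Let $\mathbf v,\mathbf v'\in\mathbb R^k$ be functions of $(Z,\beta)$ with $\|\mathbf v\|^2\le k$ and $\|\mathbf v'\|\le B(\beta)$. For invariant $a$ and $\Gamma$,*
$$
|\mathbb E\,\mathbf v^\top a|\le\sqrt{2n\varepsilon\,\mathbb E\|a\|^2},\qquad
|\mathbb E\,\mathbf v^\top(\Gamma-\gamma I)\mathbf v'|\le C\sqrt{n\varepsilon\,\mathbb E[\|\Gamma\|^2B^2]}.
$$

*Proof.* Condition on $\beta$ and $\|a\|$. Then $a$ is uniform on a sphere. For each fixed value of $Z$, the function $\mathbf v^\top a$ is centered and sub-Gaussian under this uniform law, with variance proxy $\|a\|^2$. The Donsker–Varadhan inequality therefore bounds the absolute conditional mean by $\|a\|\sqrt{2\mathcal I}$, where $\mathcal I$ is the information between $Z$ and $a$ under the conditioning. Since $a$ is a function of $(\beta,\mathcal D)$, we have $\mathbb E\mathcal I\le I(Z;\mathcal D\mid\beta)\le n\varepsilon$. Cauchy–Schwarz gives the first bound.

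For the second, condition on $\beta$ and the spectrum of $\Gamma$. For a fixed unit vector $e$, the variable $e^\top\Gamma e$ has mean $\gamma$ and is a $2\|\Gamma\|$-Lipschitz function of a uniform unit vector. By concentration on the sphere, it has variance proxy $C\|\Gamma\|^2/k$. Polarization gives the proxy $C\|\Gamma\|^2B^2$ for $\mathbf v^\top(\Gamma-\gamma I)\mathbf v'$. Conclude as before. ∎

### S.2.2 A bound on Fisher information

A *test function* is a measurable map $v:\mathbb R^2\to[-1,1]$ such that $b\mapsto v(z,b)$ is $L$-Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Put
$$[v](z)=v(z,0+)-v(z,0-),\qquad\mathbf v=(v(Z_i,\beta_i))_{i\in S},\qquad\mathcal V(v)=p^{-1}\mathbb E\|\mathbf v\|^2.$$
Let $Z^{(i)}$ be the output when the data are generated with $\beta_i$ set to zero. Define
$$
\mathcal S(v)=-\frac1p\mathbb E\sum_{i\in S}\big\{\partial_bv(Z_i,\beta_i)+s(\beta_i)v(Z_i,\beta_i)\big\}-\frac{\rho f(0)}p\sum_{i=1}^p\mathbb E\,[v](Z^{(i)}_i).
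$$
In the next two results, the $o(1)$ terms are uniform in $M$, $v$ and $\sigma$.

**Lemma S.3.** *Let $\Gamma$ be invariant and a function of $X_S$ alone. Suppose that $\mathbb E\|\Gamma\|^2=O(1)$ and $\mathbb E|\gamma-\gamma_0|\to0$ for a constant $\gamma_0$. Then*
$$
\frac1{\sigma p}\,\mathbb E\,\mathbf v^\top\Gamma X_S^\top w=\gamma_0\,\mathcal S(v)+(1+L)\,o(1).
$$

*Proof.* The vector $X_S^\top w/\sigma$ is the gradient of the log-likelihood in $\beta_S$. The mechanism sees only $(X,y)$. We may therefore hold $(S,X,y,Z)$ fixed and integrate by parts in each $\beta_j$, $j\in S$, on the two half-lines. The terms at infinity vanish, since the likelihood decays and $\sup f\le\sqrt{I_f}$. With $\mathbf s=(s(\beta_i))_{i\in S}$, we obtain
$$
\frac1\sigma\mathbb E\,\mathbf v^\top\Gamma X_S^\top w
=-\mathbb E\,\mathbf v^\top\Gamma\mathbf s-\mathbb E\sum_{i\in S}\Gamma_{ii}\big\{\partial_bv(Z_i,\beta_i)+f(0)[v](Z_i^{(i)})\big\}.
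$$
Given $S$, the vector $\mathbf s$ is independent of $\Gamma$ and has mean squared norm $kI_f$. Lemma S.2 lets us replace $\Gamma$ by $\gamma I$ in the first term, with error $O(p\sqrt\varepsilon)$. Replacing $\gamma$ by $\gamma_0$ then costs $o(p)$.

Concentration on the sphere gives $\mathbb E\sum_{i\in S}|\Gamma_{ii}-\gamma_0|=o(p)$. Replacing $\Gamma_{ii}$ by $\gamma_0$ in the second term thus costs $(1+L)o(p)$. Finally, $Z^{(i)}$ is independent of the event $\{i\in S\}$, which has probability $\rho$. ∎

**Proposition S.4.** *For every test function,*
$$
|\mathcal S(v)|\le\sqrt{J_p}\,\big(\sqrt{\mathcal V(v)}+o(1)\big)+(1+L)\,o(1).\tag{8}
$$

*Proof.* If $\alpha<\rho$, let $\Gamma$ be the orthogonal projection onto $\ker X_S$ on $\mathcal T$. Then $\Gamma X_S^\top=0$ and $\gamma_0=1-\alpha/\rho>0$, so Lemma S.3 gives (8).

Now let $\alpha>\rho$. Let $\chi_\mu$ be the indicator of
$$\mathcal T\cap\{\|G_\mu^{-1}\|\le C_0,\ \|u_\mu\|^2\le C_0p\},$$
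with $C_0$ large enough that $\mathbb E\chi_\mu\to1$. The attack statistic is
$$
\mathcal A_\mu=\chi_\mu\,(\mathbf v^\top G_\mu^{-1}a_\mu)\,r_\mu.
$$

*Step 1: the attack on a non-member.* Under $Q_\mu$, condition on $\beta$, $Z$ and the other records. When $\chi_\mu=1$, the two factors of $\mathcal A_\mu$ are centered and jointly Gaussian, with bounded variances. The conditional mean of $\mathcal A_\mu$ is $-\chi_\mu\mathbf v^\top G_\mu^{-1}u_\mu/p$. Its conditional second moment is $\mathbf v^\top\Gamma_\mu\mathbf v/p$, where
$$
\Gamma_\mu=\chi_\mu\Big[\Big(1+\frac{\|u_\mu\|^2}p\Big)G_\mu^{-2}+\frac2pG_\mu^{-1}u_\mu u_\mu^\top G_\mu^{-1}\Big].
$$
Neither expression involves record $\mu$, so their expectations may be taken under $P$.

The matrix $\Gamma_\mu$ is invariant and bounded, and its normalized trace tends to $(1+V)\omega$ by (5). Lemma S.2 gives
$$\mathbb E_{Q_\mu}\mathcal A_\mu^2=\nu+o(1),\qquad\nu=(1+V)\,\omega\,\mathcal V(v).$$
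Products of Gaussians with bounded variances are uniformly subexponential. The factor $e^{t|\mathcal A_\mu|}$ therefore changes this moment by $O(t)$ as $t\to0$. Apply (7) with $t=2\sqrt{\varepsilon/(\nu+\eta)}$ for fixed $\eta>0$, and then let $\eta\to0$. This yields
$$
\frac1p|\mathbb E\,\mathbf v^\top\Psi|\le\sqrt\varepsilon\,(\sqrt\nu+o(1)),\qquad
\Psi=\frac1n\sum_\mu\chi_\mu\big(p\,G_\mu^{-1}a_\mu r_\mu+G_\mu^{-1}u_\mu\big).\tag{9}
$$

*Step 2: simplifying $\Psi$.* We claim that
$$\mathbb E\|\Psi-\mathbf 1_{\mathcal T}G^{-1}u\|^2=o(p).$$
Work on $\mathcal T$. By (4) and $A^\top\widehat r=0$, the first part of $\Psi$ equals $(p/n)G^{-1}A^\top e$, where
$$
e_\mu=\big\{\chi_\mu(1+h_\mu)^2-(1+V)^2\big\}\widehat r_\mu.
$$
Its squared norm is at most $(p/n)^2\|G^{-1}\|\,\|e\|^2$. This has mean $o(p)$, by (5) and Hölder's inequality.

For the second part,
$$
G_\mu^{-1}u_\mu-G^{-1}u=G^{-1}a_\mu\,(a_\mu^\top G_\mu^{-1}u_\mu)-G^{-2}a_\mu r_\mu.
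$$
The norm of this vector has bounded moments, because $a_\mu$ is independent of $(G_\mu,u_\mu)$. Removing the indicators $\chi_\mu$ costs $o(p)$ in mean square. The claim follows.

The vector $\Psi-\mathbf 1_{\mathcal T}G^{-1}u$ is invariant. By Lemma S.2, we may replace $\Psi$ by $\mathbf 1_{\mathcal T}G^{-1}u$ in (9), with error $p^{-1}\sqrt{2n\varepsilon\cdot o(p)}=o(\sqrt\varepsilon)$.

*Step 3: conclusion.* Since $G^{-1}u=G^{-2}A^\top w$, Lemma S.3 applies with $\Gamma=\mathbf 1_{\mathcal T}G^{-2}$ and $\gamma_0=\omega$. We get
$$
\sigma\,\big|\omega\,\mathcal S(v)+(1+L)o(1)\big|\le\sqrt\varepsilon\,\Big(\sqrt{(1+V)\,\omega\,\mathcal V(v)}+o(1)\Big).
$$
Divide by $\sigma\omega$ and use (6). ∎

### S.2.3 The lower bounds in $(\star)$

**Finite $J$.** Take feasible mechanisms whose risks converge along a subsequence to $R<\infty$. Fix $\eta>0$. Let $\Pi$ clip to a large interval and round to a fine finite grid $\{z_l\}$. By Minkowski's inequality, we can choose $\Pi$, independently of $p$, so that applying it to each $Z_i$ raises the square root of the risk by at most $\eta$.

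Let $q_l^{(p)}(b)$ be the average over $i$ of the probability that $\Pi(Z_i)=z_l$ when $\beta_i$ is set to $b$. Along a further subsequence, $q_l^{(p)}\to q_l$ weak-$*$ in $L^\infty(\mathbb R)$, and $q_l^{(p)}(0)\to q_l^0$. The limits are nonnegative and sum to one.

Let the functions $v_l$ be compactly supported and Lipschitz on each half-line. Apply (8) to a multiple of the function $v(z,b)$ that equals $v_l(b)$ when $\Pi(z)=z_l$. In the limit, the linear functional
$$
\mathcal S_\infty(v)=-\rho\sum_l\Big\{\int q_l\,(v_lf)'\,db+f(0)\,q_l^0\,[v_l]\Big\}
$$
satisfies $\mathcal S_\infty(v)^2\le J\rho\sum_l\int q_lv_l^2f$. The Riesz representation theorem gives functions $\theta_l$ such that
$$
\mathcal S_\infty(v)=\rho\sum_l\int q_l\theta_lv_lf,\qquad\rho\sum_l\int q_l\theta_l^2f\le J.
$$
Choosing $v_lf\in C_c^\infty(\mathbb R)$ shows that $q_l$ has the locally integrable weak derivative $q_l\theta_l$. Hence $q$ has a version that is a quantizer, and $\mathrm{Cost}(q)\le J$.

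Choosing $v_l$ with a jump at zero and integrating by parts now shows that $q_l(0)=q_l^0$. The risks of the rounded mechanisms therefore converge to $\mathrm{Dist}(q)$, including the contribution of the atom. So $\Phi(J)\le(\sqrt R+\eta)^2$. Let $\eta\to0$.

**Infinite $J$.** We prove a stronger bound, which involves only the error on the support:
$$
\liminf J_pR_S\ge\rho^2,\qquad R_S=p^{-1}\mathbb E\|(Z-\beta)_S\|^2.\tag{10}
$$
We may assume that $J_pR_S\le1$. Fix $K>1$, put $h=K/\sqrt{J_p}$, and let $v(z,b)$ be $(z-b)/h$ clipped to $[-1,1]$. Then $L=1/h$, $[v]=0$ and $\mathcal V(v)\le R_S/h^2$. Markov's inequality gives
$$h\,\mathcal S(v)\ge\rho-K^{-2}-h\sqrt{I_f}.$$
Multiplying (8) by $h$ yields $\rho-K^{-2}\le\sqrt{J_pR_S}+o(1)$. Let $K\to\infty$. ∎

## S.3 Analysis of the mechanism

If $J=0$, the constant output $\mathbb E\beta$ attains $\Phi(0)=\mathrm{Var}(P_\beta)$. Assume now that $J>0$. Then $\alpha>\rho$ and $\sigma\to0$. For the $\ell_1$ version, take $\alpha'>\psi(\rho)$. We use the notation of Section S.1 for $n'$ records, with $V',\omega'$ the constants at $\alpha'$.

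Define the oracle $b^{\rm or}$ as least squares on $S$ when $\mathcal T$ holds, and as $\beta$ otherwise.

### S.3.1 Approximating the oracle

**Lemma S.5.** $\mathbb E\|\widehat b-b^{\rm or}\|^2=o(\sigma^2p)$.

*Proof.* Each event discarded below has probability $O(e^{-cp^{1/3}})$. First assume that $\mathcal T$ holds and that $\|w\|\le2\sqrt{n'}$. Then $\beta$ is feasible in Step 1, and $\|X(b^{(1)}-\beta)\|\le4\sigma\sqrt{n'}$.

In the $\ell_0$ version, $b^{(1)}-\beta$ lies in the span of $\beta$ and some $k$ coordinate vectors. There are at most $2^p$ such subspaces, each of dimension at most $k+1\le n'-cp$. By (F1) with a large constant $t$ and a union bound, $\|Xx\|\ge c\|x\|$ on all of them. In the $\ell_1$ version, (F2) and (F3) give the same inequality on the descent cone at $\beta$. In both cases,
$$\|b^{(1)}-\beta\|^2\le C\sigma^2p.$$

An index in $\widehat S\triangle S$ satisfies either $|b_i^{(1)}-\beta_i|>\sqrt\sigma$ or $0<|\beta_i|\le2\sqrt\sigma$. Since $f$ is bounded, Hoeffding's inequality gives $|\widehat S\triangle S|\le C\eta_pp$.

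Put $d=b^{(2)}-b^{\rm or}$ and $\xi=\sigma X^\top\widehat r$. The vector $\xi$ vanishes on $S$. Given $(\beta,X_S,w)$, its other entries are independent centered Gaussians of variance at most $4\alpha'\sigma^2$. As $\lambda/\sigma\to\infty$, Gaussian concentration gives $\|(|\xi|-\lambda/2)_+\|=o(\sigma\sqrt p)$.

Comparing the objective of Step 2 at $b^{(2)}$ and at $b^{\rm or}$ gives
$$
\tfrac12\|Xd\|^2\le\xi^\top d-\lambda\|d_{S^c}\|_1+\lambda\|d_{\widehat S\triangle S}\|_1.
$$
Hence, for a deterministic sequence $\kappa_p\to0$,
$$
\tfrac12\|Xd\|^2+\tfrac\lambda2\|d_{S^c}\|_1\le\Big(\|(|\xi|-\lambda/2)_+\|+\lambda\sqrt{C\eta_pp}\Big)\|d\|\le\kappa_p\sigma\sqrt p\,\|d\|.\tag{11}
$$
For large $p$, the vector $d$ thus lies in the cone $\{x:\|x_{S^c}\|_1\le\kappa_p\sqrt p\,\|x\|\}$. For every $t>0$, the unit vectors of this cone have width at most
$$\sqrt k+t\kappa_p\sqrt p+\mathbb E\|(|g|-t)_+\|.$$
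With $t=\kappa_p^{-1/2}$, this is $\sqrt k+o(\sqrt p)$. Now (F2) gives $\|Xd\|\ge c\|d\|$, and (11) gives $\|d\|=o(\sigma\sqrt p)$.

The projection in Step 2 adds at most the distance from $b^{\rm or}$ to the ball. The mean square of that distance is at most $(\sigma/p)^2\,\mathbb E\|b^{\rm or}\|^4=O(\sigma^2)$. By Cauchy–Schwarz, the discarded events contribute $O(p^2\sigma^{-2}e^{-cp^{1/3}})$. This is $o(\sigma^2)$, because $\sigma\ge e^{-p^{1/4}}$. ∎

### S.3.2 Sensitivity after bagging

Let $F^\mu$ be computed from $\mathcal D^\mu$, with the same subsets as $F$.

**Lemma S.6.** *We have $\mathbb E\|F-\beta\|^2=O(\sigma^2p)$. For every bounded Lipschitz function $\varphi\ge0$ on $\mathbb R^2$,*
$$
\frac1n\sum_{\mu,i}\mathbb E\big[\varphi(F_i,F_i^\mu)(F_i-F_i^\mu)^2\big]\le\frac{2\rho\sigma^2}{(\alpha'-\rho)^2}\int\varphi(b,b)f(b)\,db+o(\sigma^2).\tag{12}
$$

*Proof.* The first claim follows from Lemma S.5, (5) and Jensen's inequality. Write $F=B+H$, where $B$ averages the oracles and $H$ averages the errors $e_U=\widehat b(\mathcal D_U)-b^{\rm or}(\mathcal D_U)$.

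Condition on $\beta$. A square-integrable function $h$ of the records has an orthogonal Hoeffding decomposition $h=\sum_\Theta h_\Theta$ over sets $\Theta$ of records. It satisfies
$$\sum_\mu\mathbb E\|h-h^\mu\|^2=2\sum_\Theta|\Theta|\,\mathbb E\|h_\Theta\|^2.$$
The component $(e_U)_\Theta$ vanishes unless $\Theta\subseteq U$, an event of probability at most $(n'/n)^{|\Theta|}$. Independence of the subsets and Cauchy–Schwarz give
$$
\mathbb E\|H_\Theta\|^2\le\big\{(n'/n)^{|\Theta|}+p^{-1}\big\}\,\mathbb E\|(e_U)_\Theta\|^2.
$$
The product of $|\Theta|$ and the factor in braces is bounded. Averaging over $\beta$ and using Lemma S.5,
$$
\frac1n\sum_\mu\mathbb E\|H-H^\mu\|^2\le\frac Cn\,\mathbb E\|e_U\|^2=o(\sigma^2).\tag{13}
$$

The difference $B-B^\mu$ is supported on $S$ and vanishes off $\mathcal T$. An oracle that uses record $\mu$ changes by $\sigma(\Delta-\Delta')$. Here $\Delta=u-u_\mu$, and $\Delta'$ is an independent copy of $\Delta$ given $\beta$ and the other records. By (4)–(6), given $\beta$ and on $\mathcal T$,
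$$
\mathbb E\|\Delta-\Delta'\|^2\le2\,\mathbb E\frac{r_\mu^2\,a_\mu^\top G_\mu^{-2}a_\mu}{(1+h_\mu)^2}\to\frac{2\rho\omega'}{1+V'}=\frac{2\rho}{(\alpha'-\rho)^2},
$$
and the fourth moment is bounded. The law of $\Delta-\Delta'$ is rotation invariant. Jensen's inequality therefore gives, for $i\in S$,
$$
\mathbb E[(B_i-B_i^\mu)^2\mid\beta]\le\frac{(2+o(1))\sigma^2}{p(\alpha'-\rho)^2},\qquad
\mathbb E[(B_i-B_i^\mu)^4\mid\beta]\le\frac{C\sigma^4}{p^2}.
$$
This proves (12) with the increments of $B$ and the weights $\varphi(\beta_i,\beta_i)$.

By Cauchy–Schwarz and the first claim, changing the weights to $\varphi(F_i,F_i^\mu)$ costs $O(\sigma\sqrt p)\cdot O(\sigma^2/\sqrt p)=o(\sigma^2)$. By (13) and Cauchy–Schwarz, including the increments of $H$ also costs $o(\sigma^2)$. ∎

### S.3.3 The upper bounds in $(\star)$

By convexity of KL divergence, we may bound the leakage conditionally on the subsets.

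**Finite $J>0$.** Take a nearly optimal quantizer of cost at most $J$, and modify it in three steps.

1. Mix it with a small weight on the uniform law over its levels. Its probabilities are now bounded below, and its cost is strictly less than $J$.
2. Clip its input to a large interval. This does not raise the cost.
3. Mollify it. The $q_l$ converge uniformly and the $q_l'$ converge in $L^2$, so the cost stays below $J$.

Each step changes the distortion by an arbitrarily small amount. For the resulting $q$, Taylor's formula gives $\mathrm{KL}(q(a)\|q(b))=\varphi(a,b)(a-b)^2$, where
$$
\varphi(a,b)=-\int_0^1(1-t)\sum_lq_l(a)\,(\log q_l)''\big(a+t(b-a)\big)\,dt.
$$
This function is bounded and Lipschitz, and $2\varphi(b,b)=\sum_lq_l'(b)^2/q_l(b)$. By (12),
$$
\mathrm{OnAveKL}\le\sigma^2\Big\{\frac{\mathrm{Cost}(q)}{(\alpha'-\rho)^2}+o(1)\Big\}.
$$
For $\alpha'$ close to $\alpha$, this is eventually at most $\varepsilon$. The risk tends to $\mathrm{Dist}(q)$, because $q$ is Lipschitz, $p^{-1}\mathbb E\|F-\beta\|^2\to0$, and $f$ has a finite fourth moment.

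**Infinite $J$.** Fix $\eta>0$ and take
$$\tau^2=\frac{(1+\eta)\rho\sigma^2}{(\alpha'-\rho)^2\varepsilon}.$$
Then $\tau\to0$ and $\sigma/\tau\to0$. Before thresholding, the conditional divergence is $\|F-F^\mu\|^2/(2\tau^2)$. So (12) with $\varphi=1$ gives $\mathrm{OnAveKL}\le\varepsilon$ for large $p$.

Write the noisy coordinate as $\beta_i+\tau N_i$. Then
$$
\frac{(Z_i-\beta_i)^2}{\tau^2}\le
\begin{cases}
N_i^2\,\mathbf 1\{|N_i|>K\},&i\notin S,\\[2pt]
N_i^2+(K+|N_i|)^2\,\mathbf 1\{|\beta_i|\le\tau(K+|N_i|)\},&i\in S.
\end{cases}
$$
For a uniformly random $i$, the variable $N_i$ differs by $o(1)$ in mean square from a standard normal independent of $\beta_i$. In particular, $N_i^2$ is uniformly integrable. On $\{i\in S\}$, the last indicator tends to zero in probability. Thus
$$\limsup R/\tau^2\le\rho+\mathbb E[g^2\mathbf 1\{|g|>K\}].$$
Letting $K\to\infty$, $\eta\to0$ and $\alpha'\to\alpha$ brings $\limsup J_pR$ down to $\rho^2$. This completes the proof of $(\star)$. ∎

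## S.4 Proofs of the main statements

**Proof of Proposition 2.1.** A quantizer of zero cost ignores its input, which gives $\Phi(0)$.

The lower bound in (1) is the van Trees argument. For a quantizer of finite cost, integration by parts gives $\sum_l\int(z_l-b)(q_lf)'\,db=1$. Cauchy–Schwarz then gives
$$1\le\frac{\mathrm{Dist}(q)}\rho\Big(I_f+\frac{\mathrm{Cost}(q)}\rho\Big).$$

For the upper bound, write $b=h(j+t)$ with $j\in\mathbb Z$ and $t\in[0,1)$. Return $hj$ with probability $\cos^2(\pi t/2)$, and $h(j+1)$ otherwise. The Fisher information is $\pi^2/h^2$. The mean squared error is zero at $b=0$. With $x=t-1/2$, it equals
$$h^2\big(1/4+x^2-x\sin\pi x\big)\le h^2/4.$$
Take $h^2=\rho\pi^2/J$. For $P_\beta=\mathcal N(0,1)$, the channel $b\mapsto(Jb+\sqrt J\,g)/(1+J)$ attains the lower bound. In both examples, merging the outputs into finitely many cells does not raise the Fisher information and changes the distortion by an arbitrarily small amount.

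Finally, let positive numbers $J^{(m)}$ tend to $J\in[0,\infty]$. Take $n=2p$ and $\varepsilon=1/p$, and choose $\sigma$ so that $J_p=J^{(m)}$. By $(\star)$, there are $p_m\uparrow\infty$ at which $\sigma\ge\exp(-p_m^{1/4})$ and $|R^*/\Phi(J^{(m)})-1|\le1/m$. Apply $(\star)$ along this diagonal sequence. It gives $\Phi(J^{(m)})\to\Phi(J)$ if $J<\infty$, and $J^{(m)}\Phi(J^{(m)})\to\rho^2$ otherwise. ∎

**Proof of Theorems 3.1 and 4.1.** Every subsequence has a further subsequence on which $J_p$ converges in $[0,\infty]$. Along it, $(\star)$ and Proposition 2.1 give $R^*/\Phi(J_p)\to1$. This proves Theorem 3.1. The upper bounds of Section S.3 were proved for the mechanism of Section 4.1, which gives Theorem 4.1. ∎

**Proof of Corollary 3.2.** (a) Replace a mechanism by the product of its coordinate marginals. The risk is unchanged, and the new OnAveKL equals the old cwOnAveKL. This gives the lower bound. The estimates of Section S.3.3 bound a sum of coordinate divergences given the subsets. By convexity, they also bound cwOnAveKL.

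(b) Under $\varepsilon$-zero-concentrated DP, the KL divergence between neighboring output laws is at most $\varepsilon$ (Bun and Steinke, 2016).

(c) Clip each coordinate at $\pm p^{C+1}$ and round it to a grid of mesh $p^{-C-1}$. With probability $p^{-4C-4}$, replace the vector by a uniform grid point. This preserves DP. It raises $\sqrt R$ by $O(p^{-C-1})$, which is $o(\sqrt{\Phi(J_p)})$ by Proposition 2.1. Every grid point now has probability at least $e^{-\Lambda}$, where $\Lambda=O(p\log p)$.

Let $a\ge b$ be the probabilities of one grid point under two neighboring datasets, and put $x=(\log(a/b)-\varepsilon_0)_+\le\Lambda$. Since $1-e^{-x}\ge x/(1+x)$,
$$
(a-b)\log(a/b)\le\varepsilon_0(a-b)+ax\le\varepsilon_0(a-b)+(1+\Lambda)(a-e^{\varepsilon_0}b)_+.
$$
Summing over the grid and using DP bounds the symmetrized divergence by
$$\varepsilon_0(\varepsilon_0+2\delta)+2(1+\Lambda)\delta.$$
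OnAveKL is half the average symmetrized divergence, so it is at most $(1+o(1))\varepsilon_0^2/2$. Apply Theorem 3.1 and Proposition 2.1. ∎

## S.5 Output perturbation

**Proof of Theorem 5.1(a).** We have $R=p^{-1}\mathbb E\|T-\beta\|^2+\tau^2$. Suppose that $R\le c\rho/J_p$ along a subsequence, for some $c<1$. Put $J_p'=\sqrt{J_p}$, and raise the noise variance to $c\rho/J_p'\ge\sqrt{J_p}\,\tau^2$.

The leakage is inversely proportional to the noise variance. It is now at most $\varepsilon/\sqrt{J_p}$, the budget that corresponds to $J_p'$. The new mechanism has
$$
R_S\le\frac{c\rho}{J_p}+\frac{c\rho^2}{J_p'}=\frac{(c+o(1))\rho^2}{J_p'},
$$
which contradicts (10). Hence $R\ge(1-o(1))\rho/J_p$, and (3) gives the claim. ∎

**Proof of Theorem 5.1(b).** Rescale so that $\tau=1$, and write $\mathrm{Var}$ for the trace of a covariance matrix. First suppose that $T$ is bounded. The Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}(T\mid\beta)\le n\varepsilon$.

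Let $h(\beta)=\mathbb E[T\mid\beta]$. The coordinates of the score $X^\top w/\sigma$ are uncorrelated, with variance $\alpha/\sigma^2$. Bessel's inequality gives
$$\|\nabla h(\beta)\|_F^2\le\frac\alpha{\sigma^2}\,\mathrm{Var}(T\mid\beta).$$
For a smooth scalar function $\phi$,
$$
\mathrm{Var}_{P_\beta}(\phi)\le\rho\int(\phi-\phi(0))^2f\le\rho\int(\phi')^2f\le\mathbb E_{P_\beta}(\phi')^2.
$$
The middle step is the Gaussian Poincaré inequality, applied to the odd extension of $\phi-\phi(0)$ from each half-line. Tensorizing gives $\mathrm{Var}\,h(\beta)\le\mathbb E\|\nabla h\|_F^2$. Therefore
$$\mathrm{Var}(T)\le n\varepsilon(1+\alpha/\sigma^2).$$
Coordinatewise clipping does not increase $\|T-T^\mu\|$, so Fatou's lemma extends this bound to unbounded $T$. The Gaussian channel bound now gives
$$
I(Y;\beta)\le\tfrac12\,n\varepsilon(1+\alpha/\sigma^2).\tag{14}
$$

Let $Z$ be computed from $Y$ and have risk at most $\rho/2$. Choose $i$ uniformly, and let $E=\{|Z_i|>1/4\}$. Markov's inequality gives $\mathbb P(E)\le\rho+8\rho=9\rho$.

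Put $a=\mathbb P(E\mid\beta_i\ne0)$. Since $\mathbb E(|g|-1/4)_+^2>0.65$ and $\mathbb Eg^4=3$, the risk bound and Cauchy–Schwarz give $1/2\ge0.65-\sqrt{3a}$. Thus $a\ge0.0075$. Independence of the coefficients and data processing give
$$
I(Y;\beta)\ge p\,I(Z_i;\beta_i)\ge p\rho\Big(a\log\frac1{9\rho}-\log2\Big).
$$
For small $\rho$, this is at least $cp\rho\log(1/\rho)$ with $c$ absolute. Combining it with (14) completes the proof. ∎
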